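# PROBABILISTIC BISECTION AT A CUSP: POLYNOMIAL RATES AND A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An oracle reports on which side of a query point $x$ a root $x^*$ lies, and reveals the probability $p(x)$ that its report is correct. Probabilistic bisection converges geometrically when $p(x)-1/2$ is constant, and its sample paths appear to do so when $p(x)-1/2$ vanishes linearly at the root. We ask what happens in between, when $p(x)-1/2$ is of order $|x-x^*|^\alpha$ with $0<\alpha<1$. For almost every such oracle the rate is only polynomial, and we determine its exponent. The exponent of a typical residual jumps from 1 to 2 at $\alpha=1/2$, where it is uniformly distributed on $[1,2]$.

## 1 INTRODUCTION

The *stochastic root-finding problem* is to locate the point $x^*$ at which a function $g$ changes sign, using noisy evaluations of $g$. The *probabilistic bisection algorithm* of Horstein (1963) keeps a belief density for $x^*$, observes the sign of an evaluation at the median, and reweights the two halves of the density by Bayes' rule.

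Waeber, Frazier, and Henderson (2011) extended the algorithm to oracles whose probability $p(x)$ of giving the correct sign varies with $x$ and is revealed at each query. They stated a general consistency theorem, and experimented with two oracles: constant $p$, and $p(x)=1/2+\beta|x-x^*|$. For both, most sample paths appeared to converge geometrically. These oracles are the cases $\alpha=0$ and $\alpha=1$ of the family $p(x)=1/2+\beta|x-x^*|^\alpha$. An intermediate member is more reliable than the linear one at every point, so one might expect it to give geometric convergence too.

It does not. The table shows the behavior of the medians $X_n$, ignoring factors $n^{o(1)}$. A typical residual is $|X_k-x^*|$ for an index $k<n$ chosen uniformly at random.

| | Largest residual after time $n$ | Typical residual |
|---|---|---|
| $0<\alpha<1/2$ | $n^{-1/(2\alpha)}$ | $n^{-1/(2\alpha)}$ |
| $\alpha=1/2$ | $n^{-1}$ | $n^{-U}$, with $U$ uniform on $[1,2]$ |
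| $1/2<\alpha<1$ | $n^{-(1-\alpha)/\alpha}$ | $n^{-1/\alpha}$ |

Above $\alpha=1/2$ the algorithm is intermittent. For $\alpha=0.9$, most residuals are about $n^{-10/9}$, yet residuals of about $n^{-1/9}$ keep recurring. We prove the whole table for almost every oracle, in a sense given in Section 3.3. The lower bounds on the largest residual, and the upper bound $n^{-1/\alpha}$ on the typical residual, hold for every oracle in our class unless a median hits the root exactly.

Rates for probabilistic bisection have previously been proved for updates that use a constant $p$; see Burnashev and Zigangirov (1974) for a discretized version and Waeber, Frazier, and Henderson (2013) for the continuous one. Frazier, Henderson, and Waeber (2019) handle a varying $p$ by repeating each query until a constant update is justified. Rodriguez and Ludkovski (2020) estimate $p(x)$ and compare sampling policies numerically. When $p$ is not revealed, the minimax rate is $n^{-1/(2\alpha)}$ up to logarithmic factors; see Castro and Nowak (2008), and Yu, Banerjee, and Ritov (2025) for an adaptive method. We know of no earlier rate for the revealed-$p$ algorithm with $0<\alpha<1$.

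The analysis rests on a pathwise identity by which the hazard rate of the belief records where the algorithm has queried. It is a discrete counterpart of the local-time formulas for the flow of Bass and Burdzy (1999); see also Hu and Warren (2000) and Lupu, Sabot, and Tarrès (2020). Our use of ratios of belief masses as supermartingales follows Frazier, Henderson, and Waeber (2019).

## 2 PROBLEM STATEMENT

Fix a root $x^*\in(0,1)$ with $x^*\ne1/2$. A query at $x$ returns $+1$ or $-1$. Given the past, the answer equals $\operatorname{sign}(x^*-x)$ with probability

$$p(x)=\tfrac12+\beta(x)|x-x^*|^\alpha. \tag{1}$$

We assume that $0<\alpha<1$, that $\beta$ is continuous and positive on $[0,1]$, and that $\max p<1$. An example is the sign of $g(x)=\operatorname{sign}(x^*-x)|x-x^*|^\alpha$ observed in normal noise.

The algorithm starts from the uniform density $f_0$. Let $F_n$ be the distribution function of $f_n$. For $n=0,1,\ldots$, it proceeds as follows.

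1. Query at $X_n=F_n^{-1}(1/2)$, obtaining the answer $Y_n$ and the margin $\varepsilon_n=2p(X_n)-1$.
2. If $\varepsilon_n=0$, stop, since $X_n=x^*$.
3. Otherwise set

$$f_{n+1}(x)=\begin{cases}(1+\varepsilon_nY_n)f_n(x),&x>X_n,\\(1-\varepsilon_nY_n)f_n(x),&x\le X_n.\end{cases} \tag{2}$$

We write

$$D_n=|X_n-x^*|,\qquad H_n=\max_{k\le n}f_k(x^*),\qquad Z_n=1-2F_n(x^*).$$

Thus $|Z_n|/2$ is the belief mass between the median and the root.

A median can land extremely close to the root by coincidence, after which the algorithm idles for a while. The length of such delays is controlled by

$$K_n=\max_{k\le n}\ln\ln(16/D_k).$$

We call a sample path *nonresonant* if it never stops and

$$\sum_{k<n}|Z_k/Z_{k+1}|^{1/2}=O(n^{1+\delta})\quad\text{for every }\delta>0. \tag{3}$$

Condition (3) says that the coincidences are rare.

## 3 PROBABILISTIC BISECTION NEAR A CUSP

### 3.1 Where the Queries Fall

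We first describe the mechanism informally. At time $n$ the belief has width about $1/H_n$. A query at distance $r$ from the root moves the median by about $r^\alpha/H_n$. This exceeds $r$ when $r$ is below $s_n=H_n^{-1/(1-\alpha)}$, so the medians are thrown out of that inner region and cannot settle.

Between the scales $s_n$ and $1/H_n$, Lemma 5 in Appendix A shows that the number of queries made so far in $dx$ is asymptotically

$$\frac{2H_n\,dx}{(2p(x)-1)^2}. \tag{4}$$

The integral of $|x-x^*|^{-2\alpha}$ is dominated by the outer scale if $\alpha<1/2$ and by the inner scale if $\alpha>1/2$. At $\alpha=1/2$ all scales contribute equally. The same integral decides uniqueness for Girsanov's equation $dX=|X|^\alpha dW$ (Girsanov 1962, Engelbert and Schmidt 1985).

### 3.2 Algorithm Analysis

The next three results describe the largest residuals (Theorem 1), the bulk of the residuals when $\alpha>1/2$ (Theorem 2), and the phase transition (Theorem 3). The proofs are in Appendix B. Put

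$$\rho=\min\Big\{\frac1{2\alpha},\ \frac{1-\alpha}{\alpha}\Big\}.$$

**Theorem 1** There is a constant $A$ such that, almost surely on the event that the algorithm never stops, the belief converges to a point mass at $x^*$ and, for all large $n$,

$$n^{-\rho}(\ln n)^{-A}\ \le\ \sup_{k\ge n}D_k\ \le\ K_n^{\rho}\,n^{-\rho}(\ln n)^{A}. \tag{5}$$

The belief mass within the left-hand distance of $x^*$ tends to 0, and the mass within the right-hand distance tends to 1. On almost every nonresonant path, $K_n=O(\ln\ln n)$.

Geometric convergence is therefore impossible without an exact hit. The almost sure rate is slower than $n^{-1/2}$ when $\alpha>2/3$, and its exponent tends to 0 as $\alpha\uparrow1$. Nevertheless, in this range most medians are very accurate.

**Theorem 2** Let $\alpha>1/2$. There is a constant $C$ such that, almost surely on the event that the algorithm never stops, for every $M>0$,

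$$\limsup_{n\to\infty}\frac1n\,\#\{k<n:D_k>Mn^{-1/\alpha}\}\le CM^{1-2\alpha}.$$

The rate $n^{-1/\alpha}$ is the square of the minimax rate for unrevealed $p$. There is no contradiction, because the revealed values carry information about the root.

**Theorem 3** On almost every nonresonant path, the empirical distribution of the $n$ numbers $\ln(1/D_k)/\ln n$, $0\le k<n$, converges weakly to

- the point mass at $1/(2\alpha)$, if $\alpha<1/2$;
- the uniform distribution on $[1,2]$, if $\alpha=1/2$;
- the point mass at $1/\alpha$, if $\alpha>1/2$.

When $\alpha=1/2$ we also have $H_n\sim\beta(x^*)^2\,n/\ln n$.

### 3.3 Stopping and Resonance

The next result, proved in Appendix C, shows that stopping and resonance are exceptional. Parts (ii) and (iii) express "almost every oracle" through a random perturbation, in the spirit of Hunt, Sauer, and Yorke (1992). The perturbation is drawn once, and the algorithm is unchanged.

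**Theorem 4** Fix $x^*$ and $\alpha$.

(i) For all but countably many constant functions $\beta$, the algorithm never stops.

(ii) There is a random continuous function $\Xi$, with values in $[0,1]$, such that the following holds for every $\beta$ and all small $t>0$. For almost every $\Xi$, almost every sample path under the oracle with coefficient $\beta+t\Xi$ is nonresonant.

(iii) There is a random continuously differentiable function $\Xi_1$, with $\Xi_1(x^*)=0$ and a nonrandom bound on its derivative, such that the following holds for every $p$ of the form (1) and all small $t>0$. For almost every $\Xi_1$, under the oracle $p+t\Xi_1$ no sample path stops, and every sample path has $K_n=O(\ln n)$.

By (iii), an arbitrarily small $C^1$ perturbation of any oracle makes the two sides of (5) agree up to logarithmic factors.

## 4 SAMPLING AWAY FROM THE MEDIAN

Waeber, Frazier, and Henderson (2011) asked whether querying somewhere other than the median could improve the rate, or drive the entropy of the belief to $-\infty$. Both are possible. Consider the policy that draws $X_n$ at random from $f_n$, applies (2), and normalizes. Rodriguez and Ludkovski (2020) found such randomized sampling effective in experiments.

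**Proposition 5** Let $p$ have the form (1) with any $\alpha>1/2$, including $\alpha\ge1$. Under the randomized policy there is a constant $A$ such that the belief mass within distance $n^{-1/(2\alpha)}(\ln n)^A$ of $x^*$ tends to 1 almost surely.

The proof is in Appendix D. The median of the belief eventually lies within the same distance, and the entropy tends to $-\infty$. For $1/2<\alpha<1$ this beats the lower bound in (5) by a power of $n$, so the slow almost sure rate is caused by querying at the median.

## 5 CONCLUSIONS AND OPEN QUESTIONS

Between the constant and the linear oracle, probabilistic bisection converges polynomially. Above $\alpha=1/2$ it spends almost all of its queries so near the root that the answers are nearly worthless. Most medians are then very accurate, but the belief contracts slowly and the medians keep escaping to its edge. Two questions remain.

- We have not proved nonresonance for any specified oracle, such as one with constant $\beta$. Does it hold for almost every constant $\beta$?
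- Theorems 2 and 3 concern averages over time. Do the same exponents describe $D_n$ at a fixed time $n$?

## A OCCUPATION ESTIMATES

In Appendices A, B and D we translate the interval so that $x^*=0$. Positive constants $c,C$ depend only on $p$ and may change between occurrences. All processes are frozen if the algorithm stops. In Appendices A and B, asymptotic statements hold almost surely on the event that it never stops, and the threshold in "large $n$" may be random. We repeatedly use the maximal inequality: a nonnegative supermartingale ever exceeds $M$ times its initial value with probability at most $1/M$.

Let $\mu_n$ be the measure with density $f_n$, and let $h_n=f_n(0)$. From (2),

$$Z_{n+1}=Z_n+(1-|Z_n|)\varepsilon_nY_n. \tag{6}$$

Let $\nu_n$ be the measure whose density is the two-sided hazard rate

$$\eta_n=\frac{f_n}{\min(F_n,1-F_n)}.$$

Let $\Gamma_n$ be the closed interval between $X_n$ and $X_{n+1}$, and put $a_n=-\ln(1-\varepsilon_n^2)$. Then $cD_n^{2\alpha}\le a_n\le CD_n^{2\alpha}$.

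**Lemma 1** Outside $\Gamma_n$ we have $\eta_{n+1}=\eta_n$. For $x$ in the interior of $\Gamma_n$, the number $w=|2F_{n+1}(x)-1|$ lies in $(0,\varepsilon_n)$, and

$$\eta_{n+1}(x)/\eta_n(x)=(1+w)/(1-w).$$

The measure $\nu_{n+1}-\nu_n$ puts mass $-\ln(1-w^2)$ between $x$ and $X_{n+1}$, and has total mass $a_n$. Finally, $\nu_n(\Gamma_n)=\ln(1+\varepsilon_n)$.

*Proof.* By symmetry take $Y_n=-1$, so that $X_{n+1}<X_n$. To the left of $X_n$, both $f_n$ and $F_n$ are multiplied by $1+\varepsilon_n$. To the right, both $f_n$ and $1-F_n$ are multiplied by $1-\varepsilon_n$. This gives the first claim. Inside $\Gamma_n$ we have $\eta_n=f_{n+1}/F_{n+1}$ and $\eta_{n+1}=f_{n+1}/(1-F_{n+1})$, with $F_{n+1}(x)=(1+w)/2$. Their integrals from $X_{n+1}$ to $x$ are $\ln(1+w)$ and $-\ln(1-w)$. At $x=X_n$ we have $w=\varepsilon_n$. □

For $r\ne0$, let $I(r)$ be the open interval between 0 and $r$, and define

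$$V_n(r)=\nu_n(I(r)),\qquad J_n(r)=\sum_{k<n}a_k\mathbb 1\{X_k\in I(r)\},\qquad \ell=\ln(1/|r|).$$

Only countably many points can ever be medians. We can therefore fix a small $\omega>0$ such that none of the *grid points* $\pm\omega e^{-\sqrt j}$, $j\ge1$, is ever a median. Ratios of successive grid points tend to 1, and $\ell^{-4}$ is summable over the grid.

Comparing power series gives $-\ln(1-w^2)\le w\ln\frac{1+w}{1-w}$. So when step $k$ passes over $x$, the mass it adds beyond $x$ is at most $\varepsilon_k\ln(\eta_{k+1}(x)/\eta_k(x))$. Summing this over the steps that leave $I(r)$ gives, for a grid point $r$ and $m\le n$,

$$[J_n(r)-J_m(r)]-[V_n(r)-V_m(r)]\le C|r|^\alpha\ln\frac{\eta_n(0)\eta_n(r)}{\eta_m(0)\eta_m(r)}. \tag{7}$$

Suppose that $D_k\le2|r|$ whenever $m\le k<n$ and $\Gamma_k$ meets $I(r)$. Then the same argument applies to the steps that enter $I(r)$, and (7) holds with an absolute value on the left.

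Next define $L_n(x)=f_n(x)/h_n$. If $X_n$ separates $x$ from the root, then $L_{n+1}(x)=L_n(x)(1+\zeta_n)$. Here $\zeta_n=-2\varepsilon_n/(1+\varepsilon_n)$ after a correct answer, and $\zeta_n=2\varepsilon_n/(1-\varepsilon_n)$ after a wrong one. Otherwise $L_n(x)$ is unchanged. The variable $\zeta_n$ has conditional mean zero, and satisfies $\varepsilon_n\le|\zeta_n|\le C\varepsilon_n$ and $1+\zeta_n\ge c$. Hence any value or integral $Q_n$ of $L_n$ is a positive martingale, with

$$Q_{n+1}=Q_n(1+b_n\zeta_n), \tag{8}$$

where $b_n\in[0,1]$ is the fraction of $Q_n$ that $X_n$ separates from the root. Let $\bar L_n(r)$ be the average of $L_n$ over $I(r)$.

Finally, let $\tau_i=\min\{n:H_n\ge2^i\}$, and call $[\tau_i,\tau_{i+1})$ *stage $i$*. Since $h_{n+1}<2h_n$, we have $2^i\le h_{\tau_i}<2^{i+1}$.

**Lemma 2** (i) For all sufficiently small grid points $r$, all $n$, both $Q_n\in\{L_n(r),\bar L_n(r)\}$ and both $\theta\in\{1,\ell^{1/4}\}$,

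$$Q_n\le\ell^4,\qquad|\ln Q_n|\le C\theta J_n(r)+4\theta^{-1}\ln\ell. \tag{9}$$

(ii) $D_n\to0$ and $H_n\to\infty$.

(iii) For large $i$, we have $h_n\ge2^ii^{-4}$ for all $n\ge\tau_i$, and the sum of $\varepsilon_k^2$ over stage $i$ is at most $C\ln i$.

*Proof.* (i) Here $Q_0=1$, and $b_k=0$ unless $X_k\in I(r)$. The increment $\ln(1+b_k\zeta_k)$ is bounded in absolute value by $C\varepsilon_k$, and its conditional mean by $C\varepsilon_k^2$. By Hoeffding's lemma, $\exp(\pm\theta\ln Q_n-C\theta^2J_n(r))$ is a supermartingale for $\theta\ge1$. So (9) fails for some $n$ with probability at most $C\ell^{-4}$. Apply the Borel–Cantelli lemma over the grid.

(ii) For a grid point $r>0$ put $O_n=\mu_n(x>r)/\mu_n(I(r))$. By (8), for fractions $b\ge b'$ known at time $n$,

$$\frac{O_{n+1}}{O_n}=\frac{1+b\zeta_n}{1+b'\zeta_n}\le1+(b-b')\zeta_n.$$

Thus $O_n$ is a positive supermartingale, and it converges. If $X_n>r$, then $O_n\ge1$, $b\ge1/2$ and $b'=0$, so $|O_{n+1}-O_n|\ge cr^\alpha$. This can happen only finitely often. The same holds to the left of the root, so $D_n\to0$.

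By (9), $|Z_n|=2\mu_n(I(X_n))\le CH_nD_n\ln^4(1/D_n)$ for large $n$. If $H_n$ were bounded, then $Z_n=o(\varepsilon_n)$. By (6) we would have $|Z_{n+1}|\ge2|Z_n|>0$ for all large $n$, which is impossible.

(iii) The conditional mean of $(h_n/h_{n+1})^{1/2}$ is $(\sqrt{1+\varepsilon_n}+\sqrt{1-\varepsilon_n})/2\le1-\varepsilon_n^2/8$. The maximal inequality and the Borel–Cantelli lemma give, for large $i$ and all $n\ge\tau_i$,

$$(h_{\tau_i}/h_n)^{1/2}\exp\Big(\tfrac18\sum_{\tau_i\le k<n}\varepsilon_k^2\Big)\le i^2.$$

The first claim follows. For the second, take $n=\tau_{i+1}$. □

The inner and outer scales are

$$s_n=H_n^{-1/(1-\alpha)},\qquad u_n=H_n^{-1}(\ln H_n)^{-1/2}.$$

**Lemma 3** (i) We have $\eta_n(0)\sim2H_n$. For each fixed $M$, uniformly over $0<|r|\le Mu_n$, we have $V_n(r)\sim2H_n|r|$, and also $\eta_n(r)\sim2H_n$ if $r$ is a grid point.

(ii) For some constant $A$, with $v_n=H_n^{-1}(\ln H_n)^A$, we have $\mu_n([-v_n,v_n])\to1$ and $\mu_n([-u_n,u_n])\to0$. In particular, $D_n\le v_n$ for large $n$.

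*Proof.* By Lemma 1, $\eta_n\ge\eta_k\ge2f_k$ for $k\le n$. Also, $\eta_k(x)$ changes only when step $k$ passes over $x$, and then $\eta_{k+1}(x)\le2f_{k+1}(x)/(1-\varepsilon_k)$. With Lemma 2, this gives $\eta_n(0)\sim2H_n$, and $\eta_n(r)\le CH_n\ell^4$ at small grid points. Hence, for large $n$, (7) with $m=0$ gives

$$J_k(r)\le V_k(r)+|r|^{\alpha/2}\quad\text{for }k\le n\text{ and grid points }|r|\le H_n^{-1/2}. \tag{10}$$

The derivative of $\ln\min(F_k,1-F_k)$ is $\pm\eta_k$, so

$$e^{-V_k(x)}\eta_k(x)\le\eta_k(0)L_k(x)\le e^{V_k(x)}\eta_k(x). \tag{11}$$

Integrating over $I(r)$ gives

$$1-e^{-V_k(r)}\le\eta_k(0)|r|\bar L_k(r)\le e^{V_k(r)}-1. \tag{12}$$

(i) In this part constants may depend on $M$. Let $n$ be large and let $r$ be a grid point with $|r|\le2Mu_n$. Then $H_n|r|\le C\ell^{-1/2}$. We show by induction that $\bar L_k(r)\le3$ for $k\le n$. This holds at $k=0$. If it holds at $k$, then (12) and (10) bound $V_k(r)$ and $J_k(r)$ by $C\ell^{-1/2}$. Now (9) with $\theta=\ell^{1/4}$ gives

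$$|\ln L_k(r)|+|\ln\bar L_k(r)|\le C\ell^{-1/4}\ln\ell.$$

So $\bar L_k(r)\le2$. One step multiplies it by at most $1+C|r|^\alpha\le3/2$, which completes the induction.

At $k=n$ these bounds show that $V_n(r)\to0$, $L_n(r)\to1$ and $\bar L_n(r)\to1$, uniformly. The claims at grid points follow from (11) and (12). Monotonicity of $V_n$ on each side of the root covers the other $r$.

(ii) Take a grid point of either sign with $v_n/2\le|r|\le v_n$. By (12), (9) with $\theta=1$, and (10),

$$V_n(r)\ge(A-4)\ln\ln H_n-C(V_n(r)+1).$$

If $A$ is large enough, then $V_n(r)\ge5\ln\ln H_n$. On the other hand, Lemma 2(iii) gives

$$V_n(X_n)=\ln\frac{\eta_n(0)}{2h_n}\le4\ln\ln H_n+C.$$

So the median does not lie beyond $r$, and the belief mass beyond $r$ is at most $\frac12\exp(V_n(X_n)-V_n(r))\to0$. Finally, $\mu_n([-u_n,u_n])\le V_n(u_n)+V_n(-u_n)\to0$. □

**Lemma 4** There are constants $0<c_0<1$ and $C_0>2$ such that the following hold for large $k$, with $y_k=D_k/(c_0s_k)$.

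(i) If $D_k\ge C_0s_k$, every point of $\Gamma_k$ is at distance at least $\min(D_k,u_k)/2$ from the root.

(ii) If $y_k\le1$, then $y_{k+1}\ge2y_k^\alpha$ and $D_{k+1}\ge2D_k$.

*Proof.* (i) Let $d=\min(D_k,u_k)$. If the claim fails, $\Gamma_k$ covers the distances from $d/2$ to $d$ on one side of the root. Lemmas 1 and 3 then give $CD_k^\alpha\ge\nu_k(\Gamma_k)\ge H_kd/2$. For $d=D_k$ this is false if $C_0$ is large. For $d=u_k$ it is false for large $k$, because $D_k\le v_k$.

(ii) We have $H_kD_k\le c_0^{1-\alpha}D_k^\alpha$. If $c_0$ is small, then

$$V_k(X_{k+1})\ge\ln(1+\varepsilon_k)-V_k(X_k)\ge cD_k^\alpha,$$

with $c$ independent of $c_0$. By Lemma 3(i), $D_{k+1}\ge cD_k^\alpha/(3H_k)$. This is at least $2c_0s_ky_k^\alpha$ if $c_0$ is small. Both claims follow, since $s_{k+1}\le s_k$. □

Call query $k$ *idle* if $y_k\le1$, and a *gate* if $c_0s_k<D_k<C_0s_k$. By Lemma 4(i), every sufficiently late maximal run of idle queries is immediately preceded by a gate. Along the run, $\ln(1/y_{k+1})\le\alpha\ln(1/y_k)-\ln2$. A run starting at a late time $k$ therefore has length at most $CK_k$.

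Put $\kappa=\alpha/(1-\alpha)$, so that $H_ns_n^{1-2\alpha}=H_n^\kappa$. Let $N_n(r)$ be the number of $k<n$ for which $D_k$ lies in the *shell* $[r,2r)$.

**Lemma 5** The following hold for large $n$.

(i) $N_n(r)\le CH_n\max(r,s_n)^{1-2\alpha}$ for $0<r\le u_n$.

(ii) $\#\{k<n:D_k<s_n\}\le CK_nH_n^\kappa$.

(iii) $\#\{k<n:D_k\ge u_n\}\le Cu_n^{-2\alpha}\ln\ln H_n$.

(iv) For every $\delta>0$ there is a constant $M$ such that, for large $n$,

$$\big|J_n(r)-2H_n|r|\big|\le\delta H_n|r|\quad\text{whenever }Ms_n\le|r|\le u_n/3.$$

*Proof.* Consider a late stage $i$, and let $0<r\le u_{\tau_i}$. Apply (7) over the stage, on both sides of the root, at grid points of size between $2r$ and $3r$. By Lemma 3(i), the logarithm in (7) is bounded. So the queries of the stage with $D_k<2r$ satisfy $\sum a_k\le C(2^ir+r^\alpha)$.

For $r\ge cs_{\tau_i}$ this sum is at most $C2^ir$, and so the shell $[r,2r)$ receives at most $C2^ir^{1-2\alpha}$ queries. In particular, the stage has at most $C2^{i\kappa}$ gates. If $c$ is small and $r<cs_{\tau_i}$, all queries in the shell are idle. Each idle run visits the shell at most once, by Lemma 4(ii). In both cases,

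$$\#\{k\text{ in stage }i:r\le D_k<2r\}\le C2^i\max(r,s_{\tau_i})^{1-2\alpha}. \tag{13}$$

Let $j$ be the stage containing $n$. Up to constant factors, the right side of (13) grows by a factor of at least $2^{\min(1,\kappa)}$ per stage. Summing over $i\le j$ proves (i). Here and below, the finitely many early queries are absorbed because the bounds tend to infinity.

A query counted in (ii) is idle or a gate. There are at most $CH_n^\kappa$ gates, each followed by at most $CK_n$ idle queries. This proves (ii).

For (iii), Lemma 2(iii) shows that stage $i$ has at most $Cu_{\tau_i}^{-2\alpha}\ln i$ queries with $D_k\ge u_{\tau_i}$. These counts sum to the stated bound. The range $[u_n,u_{\tau_i})$ is covered by $C(1+j-i)$ shells. By (13), each receives at most $C2^i(u_n^{1-2\alpha}+u_{\tau_i}^{1-2\alpha})$ queries in stage $i$. Both terms grow geometrically in $i$, so the total is at most $CH_nu_n^{1-2\alpha}\le Cu_n^{-2\alpha}$.

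For (iv), fix a small $t>0$, and let $m$ be the first time that $H_m\ge tH_n$. Let $r$ be a grid point with $Ms_n/2\le|r|\le u_n/2$, where $M\ge2C_0t^{-1/(1-\alpha)}$. Then $|r|\ge C_0s_m$. By Lemma 4(i), a step $k\in[m,n)$ with $D_k>2|r|$ does not meet $I(r)$. So (7) holds with an absolute value. Its right side is at most

$$C|r|^\alpha\ln(2/t)\le CM^{\alpha-1}\ln(2/t)\,H_n|r|.$$

Summing (i) at time $m$ over the shells below $|r|$ gives $J_m(r)\le CH_m|r|\le CtH_n|r|$. The same bound holds for $V_m(r)$, and $V_n(r)\sim2H_n|r|$. Choose $t$ small and then $M$ large. Monotonicity extends the result from grid points to all $r$. □

## B PROOFS OF THEOREMS 1–3

*Proof of Theorem 1.* By Lemma 5(iv), there is a constant $M$ such that $N_n(r)\ge cH_nr^{1-2\alpha}$ for $Ms_n\le r\le u_n/6$. Taking $r$ at the two endpoints gives

$$n\ge cH_n^\kappa,\qquad n\ge cH_n^{2\alpha}(\ln H_n)^{\alpha-1/2}. \tag{14}$$

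For an upper bound on $n$, add Lemma 5(ii), Lemma 5(iii), and Lemma 5(i) over the $O(\ln H_n)$ shells between $s_n$ and $u_n$. Since $1/\rho=\max(2\alpha,\kappa)$, we obtain

$$H_n^{1/\rho}/\ln H_n\le n\le CK_nH_n^{1/\rho}(\ln H_n)^2. \tag{15}$$

In particular, $\ln H_n\le C\ln n$.

Lemma 3(ii) gives $\sup_{k\ge n}D_k\le v_n$. For a lower bound, let $n'$ be the first time that $H_{n'}\ge2H_n$, and put $r=u_{n'}/3$. By Lemma 5(iv), $J_k(r)-J_k(r/2)\sim H_kr$ for both $k=n$ and $k=n'$. Some query in $[n,n')$ must therefore have $D_k\ge r/2\ge cu_n$. These bounds and (15) prove (5). The claims about the belief follow from Lemma 3(ii) and (15).

If $k$ is a late gate and $k+1$ is idle, then Lemma 3(i) applies at both times. Since $V_k(X_k)=-\ln(1-|Z_k|)$, it gives $|Z_k|\sim2H_kD_k$, and likewise at $k+1$. Hence

$$y_{k+1}\ge c|Z_{k+1}/Z_k|. \tag{16}$$

On a nonresonant path, the right side is at least $ck^{-3}$ for large $k$. As $y_k$ increases along idle runs, $D_k\ge cs_kk^{-3}\ge k^{-C}$ for all large $k$, where we used (14). Thus $K_n=O(\ln\ln n)$. □

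*Proof of Theorem 2.* Here $2\alpha<\kappa$. Summing Lemma 5(i) over shells and adding Lemma 5(iii) gives

$$\#\{k<n:D_k\ge r\}\le CH_nr^{1-2\alpha}+o(H_n^\kappa).$$

By (14), $H_n\le Cn^{(1-\alpha)/\alpha}$. For $r=Mn^{-1/\alpha}$, the right side is therefore at most $CM^{1-2\alpha}n+o(n)$. □

*Proof of Theorem 3.* By Theorem 1 and (15), $\ln H_n\sim\rho\ln n$. Fix a small $\delta>0$.

*The case $\alpha<1/2$.* Here $n=H_n^{2\alpha+o(1)}$ and $\kappa<2\alpha$. By Lemma 5(i) and (ii), the number of $k<n$ with $D_k<H_n^{-1-\delta}$ is at most

$$CH_n^{2\alpha-\delta(1-2\alpha)}+CK_nH_n^\kappa=o(n).$$

By Lemma 2(iii), $\sum_{k<n}\varepsilon_k^2\le(\ln H_n)^2$ for large $n$. So the number with $D_k>H_n^{-1+\delta}$ is at most $CH_n^{2\alpha(1-\delta)}(\ln H_n)^2=o(n)$.

*The case $\alpha=1/2$.* Now $s_n=H_n^{-2}$. Write $\beta_*$ for the value of $\beta$ at the root, so that $a_k\sim4\beta_*^2D_k$ as $D_k\to0$. Fix $t>1$. By Lemma 5(iv), applied on both sides of the root, the queries with $r\le D_k<tr$ satisfy $\sum a_k\sim4H_n(t-1)r$. This is uniform over $H_n^{-2+\delta}\le r\le H_n^{-1-\delta}$. Up to factors $1+o(1)$, their number therefore lies between $(1-1/t)H_n/\beta_*^2$ and $(t-1)H_n/\beta_*^2$. Summing over such ranges and letting $t\downarrow1$ gives, for $1<\sigma<\sigma'<2$,

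$$\#\{k<n:H_n^{-\sigma'}\le D_k<H_n^{-\sigma}\}\sim(\sigma'-\sigma)\beta_*^{-2}H_n\ln H_n.$$

By Lemma 5(i)–(iii), at most $(C\delta+o(1))H_n\ln H_n$ queries have $D_k$ outside $[H_n^{-2+\delta},H_n^{-1-\delta})$. Hence $n\sim\beta_*^{-2}H_n\ln H_n$, and both assertions follow.

*The case $\alpha>1/2$.* In view of Theorem 2, it suffices to count the queries with $D_k<n^{-1/\alpha-\delta}$. By (14), $s_k\ge s_n\ge cn^{-1/\alpha}$, so such a query is idle, with $y_k\le Cn^{-\delta}$. By (16), the gate $j$ preceding its run has $|Z_j/Z_{j+1}|\ge cn^\delta$. By (3), there are $O(n^{1-\delta/4})$ such gates. Each run has length $O(\ln\ln n)$, so the count is $o(n)$. □

## C PROOF OF THEOREM 4

*Part (i).* Suppose that stopping is possible for uncountably many constants $\beta$. Then an uncountable set $\mathcal B$ of them share the same stopping time $n$, the same answers, and the same ordering, including ties, of $x^*,X_0,\ldots,X_n$.

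By (2), $F_{j+1}(x)$ equals $(1-\varepsilon_jY_j)F_j(x)$ if $x\le X_j$, and equals $1-(1+\varepsilon_jY_j)(1-F_j(x))$ otherwise. Inverting these affine maps shows that, on $\mathcal B$,

$$X_k=\Phi_k(\varepsilon_0,\ldots,\varepsilon_{k-1})\quad(k\le n),\qquad\varepsilon_k=2\beta[\pm(X_k-x^*)]^\alpha\quad(k<n).$$

The signs are fixed. Each $\Phi_k$ is a fixed rational function with poles only where some $\varepsilon_j=\pm1$, and $\Phi_k(0,\ldots,0)=1/2$. Near an accumulation point $\beta_0\in\mathcal B$, this recursion defines analytic functions of a complex variable $\beta$. By the identity theorem, $X_n\equiv x^*$ there.

We claim that these functions can be continued along some path from $\beta_0$ to 0, with every $\varepsilon_k=0$ and every $X_k=1/2$ at its end. Suppose this has been done up to $X_k$, where $k<n$. The function $X_k-x^*$ is nonzero at both ends and has isolated zeros, which a small deformation of the path avoids. Then $\varepsilon_k$ continues along the path and vanishes at its end. A further deformation avoids the zeros of $1-\varepsilon_k^2$, so $X_{k+1}$ continues and ends at $1/2$. This proves the claim, which gives the contradiction $x^*=1/2$.

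*Parts (ii) and (iii).* Let $\phi(z)=\cos^2(\pi z/2)\mathbb 1\{|z|\le1\}$, and let the $\xi_{j,m}$ be independent $U(0,1)$ variables. Given widths $w_j$, put

$$\psi_j(x)=\sum_{m\ne0}\xi_{j,m}\,\phi\big((x-x^*)/w_j-m\big).$$

For (ii), take $w_j=\exp(-e^j)$ and $\Xi=\frac12\sum_{j\ge1}j^{-2}\psi_j$. For (iii), take $w_j=2^{-j}$ and $\Xi_1=\sum_{j\ge1}j^{-2}w_j\psi_j$. These functions have the stated regularity. For small $t$, the perturbed oracles satisfy the assumptions of Section 2. Constants may now depend on $t$.

Fix an integer $B\ge2$ and put $\gamma_n=e^{-B(n+1)^2}$. For a fixed string of answers, let $\Delta_n$ be the smallest distance between two of $x^*,X_0,\ldots,X_n$. Let $j=j_n$ be the least index with $2w_j\le\gamma_n$. Then $j_n\le CB(n+1)^2$.

Suppose that $\Delta_n\ge\gamma_n$, and let $m$ be the integer nearest to $(X_n-x^*)/w_j$. Then $m\ne0$. The bump indexed by $(j,m)$ is at least $1/2$ at $X_n$ and vanishes at $X_0,\ldots,X_{n-1}$. Changing $\xi_{j,m}$ therefore leaves unchanged the points $X_0,\ldots,X_n$, the density $f_n$, and the probability of the first $n$ answers.

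Condition on $\Delta_n\ge\gamma_n$, on $m$, and on all other coefficients. Then $\xi_{j,m}$ is still uniform. In case (ii), $\varepsilon_n$ has conditional density at most $Cj_n^2D_n^{-\alpha}$. In both cases its conditional density is at most $Cj_n^2/\gamma_n$.

We have $F_n(X_{n+1})=1/2+Y_n\varepsilon_n/(2+2\varepsilon_n)$ and $f_n\le2^n$. So, for either answer, $X_{n+1}$ is a monotone function of $\varepsilon_n$ whose slope is at least $2^{-n-3}$ in absolute value. Consequently,

$$\mathbb P(\Delta_n\ge\gamma_n,\ \Delta_{n+1}<\gamma_{n+1})\le C(n+2)2^nj_n^2\,\gamma_{n+1}/\gamma_n.$$

Summing over the $2^{n+1}$ answer strings and over $n$ gives at most

$$C\sum_{n\ge0}B^2(n+2)^54^ne^{-B(2n+3)},$$

which tends to 0 as $B\to\infty$. Also, $\Delta_0\ge\gamma_0$ for large $B$. Almost surely, then, there is a $B$ such that $\Delta_n\ge\gamma_n$ for every $n$ and every answer string. The algorithm never stops and $K_n=O(\ln n)$. This proves (iii).

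It remains to verify (3) in case (ii). Put $z=|Z_n|/(1-|Z_n|)$. By (6), for either answer,

$$|Z_n/Z_{n+1}|\le1+\varepsilon_n/|\varepsilon_n-z|.$$

Condition as above, and also on the first $n$ answers. Then $z$ is fixed, and $\varepsilon_n$ lies in $[0,CD_n^\alpha]$ with density at most $Cj_n^2D_n^{-\alpha}$. Averaging over both the oracle and the answers gives

$$\mathbb E\big[|Z_n/Z_{n+1}|^{1/2}\,\mathbb 1\{\Delta_n\ge\gamma_n\}\big]\le Cj_n^2.$$

In case (ii), $j_n=O(\ln n)$ for each fixed $B$. Taking a countable union over $B$ shows that $\sum_{n\ge1}n^{-1-\delta}|Z_n/Z_{n+1}|^{1/2}$ is almost surely finite for every $\delta>0$. This implies (3), and Fubini's theorem completes the proof. □

## D PROOF OF PROPOSITION 5

Normalization does not affect $L_k$, so (8) still holds. Fix a large $n$, and put

$$A=\frac{10}{2\alpha-1},\quad M=(\ln n)^2,\quad r_0=n^{-1/(2\alpha)},\quad r=r_0(\ln n)^A,\quad\gamma=r_0/M^3.$$

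Let $W_k(t)=\int_{|x|\le t}L_k$ and $G_k=\int_{|x|>r}L_k$.

The martingale $W_k(r_0)$ moves only when $|X_k|<r_0$, and then $\varepsilon_k^2\le C/n$. By (8), $(1+C/n)^{-k}/W_k(r_0)$ is a supermartingale. So, except with probability $C/M$,

$$W_k(r)\le Mr\quad\text{and}\quad W_k(r_0)\ge r_0/M\qquad\text{for all }k\le2n.$$

Let $T$ be the first time that $G_k\le\gamma$ or $W_k(r)>Mr$. For $k<T$ we have $\mu_k(|x|>r)\ge\gamma/(2Mr)$. With conditional probability at least $\gamma/(8Mr)$, the query then falls in the inner half, by mass, of the heavier of the two tails $\{x>r\}$ and $\{x<-r\}$. In that event $\varepsilon_k\ge cr^\alpha$, and $G_k$ obeys (8) with $b_k\ge1/4$.

Given the query, the mean of $(1+b_k\zeta_k)^{1/2}$ is at most $1-cb_k^2\varepsilon_k^2$. Since $G_0\le1$, it follows that

$$\gamma^{1/2}\,\mathbb P(T>n)\le\mathbb E\big[G_n^{1/2}\mathbb 1\{T>n\}\big]\le\exp\Big(-\frac{cnr^{2\alpha}\gamma}{Mr}\Big)=e^{-c(\ln n)^2}.$$

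Once $G_k\le\gamma$, it later exceeds $M\gamma$ with probability at most $1/M$. Therefore, except with probability $C/M$,

$$\mu_k(|x|>r)\le G_k/W_k(r_0)\le1/M\qquad\text{for all }n\le k\le2n.$$

Apply the Borel–Cantelli lemma along $n=2^j$, and increase $A$ by 1 to absorb constant factors. □
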